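# Sparsest Embedded $k$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimensionality reduction for $k$-means clustering replaces a data matrix by an embedded matrix on which every partition has approximately the same cost. Liu, Shen and Tsang [1] make the embedding *map* sparse, so that its cost is the number of non-zeros in the input. We ask how few non-zeros the *output* can have when its number of columns is unrestricted. For an approximation factor $2\le\gamma\le k$, the optimal dimension is $\Theta(\log k/\log\gamma)$. We show that sparsity can go far below this limit. For every fixed $\eta>0$, every data matrix has an embedded matrix with
$$\mathcal O\Big(\frac{\log k}{\gamma^{1/3-\eta}}+\sqrt{\frac{\log k}{\log\gamma}}\Big)$$
non-zeros per row on average. The second term is necessary, and the exponent in the first cannot exceed $1/2$. Hence, for $\gamma\ge\log^2k$, the optimal sparsity is the square root of the optimal dimension, up to constant factors. The saving is available only on average: in the worst case, the densest row needs as many non-zeros as a dense embedding.

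## 1 Introduction

The $k$-means objective is often optimized on a compressed copy of the data. Such a copy is most useful when it preserves the cost of every partition, since it then serves any algorithm and any side constraints on the clusters.

Earlier work measures the copy by its dimension. [2] obtain accuracy $2+\epsilon$ with $\mathcal O(k/\epsilon^2)$ random features, and [3] obtain $1+\epsilon$ with $\lceil k/\epsilon\rceil$ singular vectors. [4] reach $\mathcal O(\log(k/\epsilon)/\epsilon^2)$ dimensions. This is comparable to the Johnson–Lindenstrauss bound for $k$ points [5], whose sharp form is now known [6, 7]. Unfortunately, giving up accuracy saves little dimension. At accuracy $\gamma$, random projection needs $\Theta(\log k/\log\gamma)$ dimensions, and a volume argument shows that no map does better (see [8]).

A second line of work counts non-zeros. [1] hash each feature to one signed bucket, which takes $\mathcal O(nnz(X))$ time, and [9, 10] study how sparse a Johnson–Lindenstrauss matrix can be. The same measure applies to the output $\hat X$: its storage, and its product with a set of centers, are governed by $nnz(\hat X)$. This suggests a question that we have not found in the literature.

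*How small can $nnz(\hat X)$ be, if $\hat X$ must preserve all $k$-means costs?*

The closest work concerns prioritized embeddings [11, 12], where important points use only a short prefix of the coordinates. Points with short prefixes lie in one low-dimensional space, so the volume bound still limits their average sparsity. Wide sparse codes are also used in similarity search [13], without a relative-error guarantee for all distances.

Table 1 summarizes our answer. For constant $\gamma$, the coefficient of $\log k$ decays polynomially in $\gamma$, whereas for dimension it decays logarithmically. For $\gamma\ge\log^2k$, our bounds match. The upper bound is proved for pairwise distances among $k$ points, so it also applies to bi-Lipschitz embeddings of Euclidean point sets.

Table 1: Worst-case size of an embedded matrix. In the last four rows, $2\le\gamma\le k$.

| SOURCE | MEASURE | SIZE | ACCURACY |
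|---|---|---|---|
| [3] | columns | $\lceil k/\epsilon\rceil$ | $1+\epsilon$ |
| [4] | columns | $\mathcal O(\log(k/\epsilon)/\epsilon^2)$ | $1+\epsilon$ |
| FOLKLORE | columns | $\Theta(\log k/\log\gamma)$ | $\gamma$ |
| THIS PAPER | non-zeros, densest row | $\Theta(\log k/\log\gamma)$ | $\gamma$ |
| THIS PAPER | non-zeros, average row | $\mathcal O(\gamma^{\eta-1/3}\log k+\sqrt{\log k/\log\gamma})$ | $\gamma$ |
| THIS PAPER | non-zeros, average row | $\Theta(\sqrt{\log k/\log\gamma})$ | $\gamma\ge\log^2k$ |

Our construction lets a few dense coordinates serve all the scales at which a point sees little growth in the number of its neighbors. Only a few scales remain for each point, and these receive sparse coordinates. Several ingredients are borrowed. Budgeting scales by volume growth follows measured descent [14]. Weighting a cell by the distance to its boundary follows [15]. Our cells come from Gaussian arg-max hashing (see [16]), after a Gaussian kernel map of the kind used in [17]. Exceptional points are repaired by the outer extension argument of [12].

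Section 2 gives the definitions, the construction and the main theorems. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Sparsest Embedded $k$-Means Clustering

### 2.1 $\gamma$-Approximation Embedded Matrices

Let $X\in\mathbb R^{n\times d}$ with $n\ge k$. We write $\|\cdot\|$ for the Euclidean norm, $nnz(\cdot)$ for the number of non-zeros, and $z_+=\max\{z,0\}$. Let $D$ be the normalized indicator matrix of a partition of the rows into $k$ non-empty clusters $C$. Its cost is
$$\mathrm{cost}(X,D)=\|X-DD^\top X\|_F^2=\sum_C\frac1{2|C|}\sum_{p,q\in C}\|x_p-x_q\|^2.\tag{1}$$

**Definition 1** ($\gamma$-Approximation Embedded Matrix). *A matrix $\hat X$ with $n$ rows and any number of columns is a $\gamma$-approximation embedded matrix for $X$ if, for some $\tau\ge0$ and all $D$,*
$$\mathrm{cost}(X,D)\le\mathrm{cost}(\hat X,D)+\tau\le\gamma\,\mathrm{cost}(X,D).$$
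*Let $\mathrm{sp}(k,\gamma)$ be the supremum over all $X$ of the least value of $nnz(\hat X)/n$.*

After rescaling, this is Definition 2 of [1] with $\gamma=(1+\epsilon)/(1-\epsilon)$ and no restriction on the width. An $\alpha$-approximate clustering of $\hat X$ is $\alpha\gamma$-approximate for $X$ ([1, Lemma 1], following [3]).

**Definition 2** ($\gamma$-Embedding). *A map $f$ from a finite Euclidean set $P$ to some $\mathbb R^{\tilde d}$ is a $\gamma$-embedding if $\|x-y\|^2\le\|f(x)-f(y)\|^2\le\gamma\|x-y\|^2$ for all $x,y\in P$. For a probability measure $\mu$ on $P$, its sparsity is $\mathbb E_{x\sim\mu}\,nnz(f(x))$.*

The next lemma connects the two notions. Its parts adapt arguments of [3] and [4], respectively.

**Lemma 1.** *(i) Suppose that every set of at most $k$ points, with every measure $\mu$, has a $\gamma$-embedding of sparsity at most $\sigma$. Then $\mathrm{sp}(k,10\gamma)\le\sigma$.*

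*(ii) Given $P$ with $2\le|P|\le k$ and $\mu$, there is a matrix $X$ with the following property. The distinct rows of any $\gamma$-approximation embedded matrix $\hat X$ form a $\gamma$-embedding of $P$, of sparsity at most $2\,nnz(\hat X)/n$.*

*Proof.* (i) Let $B$ replace each row of $X$ by its center in an optimal clustering, and put $\mathrm{OPT}=\|X-B\|_F^2$. Since $I-DD^\top$ is an orthogonal projection and $\mathrm{OPT}\le\mathrm{cost}(X,D)$,
$$\mathrm{cost}(X,D)\le2\,\mathrm{cost}(B,D)+2\,\mathrm{OPT},\qquad \mathrm{cost}(B,D)\le4\,\mathrm{cost}(X,D).$$
Weight the centers by their cluster sizes and let $f$ be the assumed embedding. Apply $\sqrt2f$ to each row of $B$ and set $\tau=2\,\mathrm{OPT}$. By Eq.(1), the accuracy is $8\gamma+2\le10\gamma$.

(ii) Let $X$ contain $n_x=\lceil2k^2\mu(x)\rceil+k$ copies of each $x\in P$. Then $n\le4k^2$, so $n_x/n\ge\mu(x)/2$. Any two copies of a point share a cluster in some partition of cost zero. Hence $\tau=0$, and all copies of $x$ have the same image $f(x)$.

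For $x\ne y$, form one cluster from all copies of $y$ and one copy of $x$. Divide the other rows into $k-1$ clusters of identical rows. This partition costs $\frac{n_y}{n_y+1}\|x-y\|^2$ on $X$ and $\frac{n_y}{n_y+1}\|f(x)-f(y)\|^2$ on $\hat X$. $\square$

**Remark.** We do not use Theorem 1 of [1], whose dimension bound fails on some inputs. Take $P=\{e_1,\dots,e_k\}$ in part (ii). With $o(k^2)$ buckets, two features receive the same bucket and sign with probability tending to one, and then two points are merged.

### 2.2 Embedding with Sparse Output

Our basic unit is a *block*. Let $T=\sqrt{\ln N}$, and let $g_1,\dots,g_N$ be independent standard Gaussian vectors. We call $\langle g_j,u\rangle$ the *score* of $j$ at the unit vector $u$, and the index with the largest score the *winner*. The block maps $u$ to $\psi(u)\in\mathbb R^N$, where
$$\psi(u)_j=\min\Big\{\frac1T,\ \Big(\langle g_j,u\rangle-\max_{l\ne j}\langle g_l,u\rangle\Big)_+\Big\}.\tag{2}$$
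Only the winner's coordinate can be non-zero. Algorithm 1 combines blocks across the scales $L^i$.

---
**Algorithm 1** Embedding with Sparse Output

**Input:** A set $P\subset\mathbb R^d$ of at most $k$ points. Integers $w\ge1$ and $2\le L\le k$.

**Output:** A map $f$ on $P$.

1. Set $H=\ln k$, $h=\log_Lk$, $K=L^{2w}$, $s=\lceil h/K+\sqrt h\rceil$, $A=64w$ and $N=L^K$.
2. For $i\in\mathbb Z$, let $V_i(x)=|\{y\in P:\|x-y\|\le L^i\}|$ and $\beta_i(x)=\log_L\big(V_{i+2}(x)/V_{i-w-2}(x)\big)$.
3. Call scale $i$ *crowded* for $x$ if $\beta_i(x)>s$. In that case set $a_i(x)=A\lceil\beta_i(x)/K\rceil$, and otherwise set $a_i(x)=0$.
4. For integers $b\ge1$, let $P_{i,b}=\{x:a_i(x)\ge b\}$. For each of the finitely many non-empty $P_{i,b}$, set $\chi_{i,b}(x)=\big(1-2\,\mathrm{dist}(x,P_{i,b})/L^{i-w-2}\big)_+$.
5. Choose unit vectors $\phi_i(x)$ with $\langle\phi_i(x),\phi_i(y)\rangle=\exp(-\|x-y\|^2/L^{2i})$.
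6. Independently draw a standard Gaussian matrix $G\in\mathbb R^{As\times d}$ and blocks $\psi_{i,b}$.
7. Let $f(x)$ be the concatenation of $Gx$ and all vectors $L^i\chi_{i,b}(x)\,\psi_{i,b}(\phi_i(x))$.
---

The vectors in Step 5 exist because the Gaussian kernel is positive semidefinite. They satisfy
$$\|\phi_i(x)-\phi_i(y)\|^2\le2\|x-y\|^2/L^{2i}.\tag{3}$$

We can now state the main results.

**Theorem 1.** *For every $\eta\in(0,1/3)$ there are constants $c,C>0$ such that, for all $2\le\gamma\le k$,*
$$c\Big(\frac{\log k}{\gamma^{1/2}\log\gamma}+\sqrt{\frac{\log k}{\log\gamma}}\Big)\le\mathrm{sp}(k,\gamma)\le C\Big(\frac{\log k}{\gamma^{1/3-\eta}}+\sqrt{\frac{\log k}{\log\gamma}}\Big).$$
*In particular, $\mathrm{sp}(k,\gamma)=\Theta(\sqrt{\log k/\log\gamma})$ if also $\gamma\ge\log^2k$.*

**Theorem 2.** *Let $2\le\gamma\le k$. Every $X$ has a $\gamma$-approximation embedded matrix with $\mathcal O(\log k/\log\gamma)$ columns. For some $X$, every $\gamma$-approximation embedded matrix, of any width, has a row with $\Omega(\log k/\log\gamma)$ non-zeros.*

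The first statement of Theorem 2 is folklore. We include its short proof for comparison.

## 3 Proofs

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. We also use two elementary estimates.

* **Tail bound.** If $W_1,\dots,W_a$ are independent and $\mathbb Ee^{W_b}\le M$, then $\sum_bW_b\le a\ln M+3\ln k$ except with probability $k^{-3}$. This is Markov's inequality. A standard Gaussian $\xi$ has $\mathbb Ee^{\xi^2/4}=\sqrt2$.
* **Small-ball bound.** The measure $\mathcal N(0,I_m/m)$ gives any ball of radius $r$ mass at most $(r\sqrt e)^m$. This follows by multiplying the maximum density by the volume.

We first analyze one block.

**Lemma 2.** *Let $N$ be sufficiently large, and let $u\ne v$ be unit vectors with $\langle u,v\rangle\ge0$.*

*(i) $\mathbb E\exp\big(\|\psi(u)-\psi(v)\|^2/(20\|u-v\|^2)\big)\le\sqrt2$.*

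*(ii) $\Pr[\|\psi(u)\|<\delta/T]\le2\delta$ for $0<\delta\le1$.*

*(iii) If $\langle u,v\rangle\le1/e$, then except with probability $N^{-1/4}$, the winner at $u$ has a score at $v$ that is at least $T/10$ below the best score at $v$.*

*Proof.* (i) Let $u(\alpha)$, $0\le\alpha\le\theta$, be the shortest unit-speed arc from $u$ to $v$. Then $\theta\le\frac\pi2\|u-v\|$. Almost surely, scores tie at only finitely many $\alpha$. Elsewhere, let $j_1,j_2$ be the two leading indices, and put $Z(\alpha)=\langle g_{j_1}-g_{j_2},\dot u(\alpha)\rangle$. Before truncation at $1/T$, the map in Eq.(2) is continuous along the arc and has speed $|Z(\alpha)|$. Truncation does not increase distances, so
$$\|\psi(u)-\psi(v)\|\le\int_0^\theta|Z(\alpha)|\,d\alpha.$$
For fixed $\alpha$, the vector $\dot u(\alpha)$ is orthogonal to $u(\alpha)$. The variables $\langle g_j,\dot u(\alpha)\rangle$ are therefore independent of the scores, and $Z(\alpha)\sim\mathcal N(0,2)$. Jensen's inequality gives $\mathbb E\exp(\|\psi(u)-\psi(v)\|^2/(8\theta^2))\le\sqrt2$. Finally, $8\theta^2\le20\|u-v\|^2$.

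(ii) Let $\xi_j$ be the scores at $u$, let $M_j=\max_{l\ne j}\xi_l$, and let $\kappa=\delta/T\le1$. The standard Gaussian density at $z$ is at most $(z_++1)\Pr[\xi>z]$. Hence
$$\Pr[M_j<\xi_j\le M_j+\kappa\mid M_j]\le\kappa\big((M_j)_++2\big)\Pr[\xi_j>M_j\mid M_j].$$
Taking expectations and summing over $j$ bounds the required probability by
$$\kappa\big(\mathbb E(\max_j\xi_j)_++2\big)\le\kappa\big(\sqrt{2\ln(N+1)}+2\big)\le2\delta.$$

(iii) Since $1.4^2/2=0.98$, the best scores at $u$ and $v$ both exceed $1.4T$, except with probability $2\exp(-N^{0.01})$. Each $\langle g_j,u+v\rangle$ has variance at most $2+2/e<2.74$. Thus all of them are at most $2.7T$, except with probability $N^{1-7.29/5.48}\le N^{-0.33}$. On these events, the winner at $u$ has score at most $1.3T$ at $v$. $\square$

Next, we show that Algorithm 1 succeeds on most points. In Theorem 3 and its proof, the constants in $\mathcal O(\cdot)$ depend only on $w$.

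**Theorem 3.** *Let $L$ be sufficiently large in terms of $w$, with $L\le k$. Let $\mu$ be a probability measure on $P$. With probability at least $1/2$, there is a set $Y\subseteq P$ such that:*

*(i) $nnz(f(x))=\mathcal O(s)$ for all $x\in P$.*

*(ii) $\|f(x)-f(y)\|^2\le HL^5\|x-y\|^2$ for all $x,y\in P$.*

*(iii) $\mu(P\setminus Y)=\mathcal O(s/H)$.*

*(iv) $\|f(x)-f(y)\|^2\ge HK^{-3}L^{-5}\|x-y\|^2$ for all $x,y\in Y$.*

*Proof.* We have $T^2=K\ln L$ and $s=\mathcal O(H)$. Since $h\le sK$,
$$H\le sT^2,\qquad\text{and}\qquad H\le a_i(x)KT^2\ \text{ if $i$ is crowded for $x$.}\tag{4}$$
We will apply the tail bound at most $3k^2$ times. All these applications succeed together with probability at least $3/4$.

**Bounding the non-zeros.** Put $\tilde\beta_i(x)=\log_L\big(V_{i+3}(x)/V_{i-w-3}(x)\big)$. Telescoping gives
$$\sum_i\beta_i(x)\le(w+4)h,\qquad\sum_i\tilde\beta_i(x)\le(w+6)h.\tag{5}$$
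Suppose $\chi_{i,b}(x)>0$. Then some $z\in P_{i,b}$ lies within $L^{i-w-2}/2$ of $x$. Inclusion of balls gives $V_{i+2}(z)\le V_{i+3}(x)$ and $V_{i-w-2}(z)\ge V_{i-w-3}(x)$. Hence $s<\beta_i(z)\le\tilde\beta_i(x)$, and
$$b\le a_i(z)\le A\,\tilde\beta_i(x)\,(1/K+1/s).$$
By Eq.(5), at most $A(w+6)(h/K+h/s)=\mathcal O(s)$ cutoffs $\chi_{i,b}$ are non-zero at $x$. Each block supplies at most one non-zero, and $G$ has $As$ rows. This proves (i).

**Bounding the expansion.** Fix $x\ne y$. The tail bound gives
$$\|G(x-y)\|^2=\mathcal O(H)\|x-y\|^2.\tag{6}$$
The part of $f(x)-f(y)$ in block $(i,b)$ has norm at most
$$L^i\chi_{i,b}(x)\,\|\psi_{i,b}(\phi_i(x))-\psi_{i,b}(\phi_i(y))\|+L^i|\chi_{i,b}(x)-\chi_{i,b}(y)|/T.$$
Both terms vanish outside a deterministic set of $\mathcal O(s)$ blocks. By Lemma 2(i), Eq.(3) and the tail bound, the squares of the first terms sum to $\mathcal O(H)\|x-y\|^2$. Each second term is at most $2L^{w+2}\|x-y\|/T\le2L^2\|x-y\|$. The total squared expansion is $\mathcal O(H+sL^4)\le HL^5$, which proves (ii).

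**Assigning the pairs.** Say that $\{x,y\}$ has scale $i$ if $L^i\le\|x-y\|<L^{i+1}$. Its *owner* is the endpoint with smaller $V_{i-w-2}$, with ties broken arbitrarily. The other endpoint is a *partner* of the owner at scale $i$.

Among the partners of $x$ at scale $i$, fix a maximal set $S_i(x)$ with pairwise distances greater than $2L^{i-w-2}$. Every partner $y$ then has a representative $\bar y\in S_i(x)$ with
$$\|y-\bar y\|\le2L^{i-w-2}.\tag{7}$$
The balls of radius $L^{i-w-2}$ around $x$ and around the points of $S_i(x)$ are disjoint. Each contains at least $V_{i-w-2}(x)$ points, and all lie within distance $L^{i+2}$ of $x$. Therefore
$$|S_i(x)|+1\le L^{\beta_i(x)}.\tag{8}$$
By Eqs.(5) and (8), $x$ has partners at only $\mathcal O(H)$ scales. By Eq.(5), it has $\mathcal O(h/s)=\mathcal O(K)$ crowded scales. None of these objects depends on the random choices.

**Bounding the exceptional set.** Call $x$ *bad* if one of the following occurs at some scale $i$, where $a=a_i(x)$.

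① The scale is not crowded, and $\|G(x-z)\|\le\sqrt{As}\,\|x-z\|/L$ for some $z\in S_i(x)$.

② The scale is crowded, and at least $a/4$ blocks $b\le a$ have $\|\psi_{i,b}(\phi_i(x))\|<1/(LT)$.

③ The scale is crowded, and for some $z\in S_i(x)$, at least $a/4$ blocks $b\le a$ violate the conclusion of Lemma 2(iii) with $u=\phi_i(x)$ and $v=\phi_i(z)$.

At a fixed scale, the small-ball bound and Eq.(8) give
$$\Pr[①]\le L^s(\sqrt e/L)^{As}\le L^{-31ws}.$$
Lemma 2(ii) and independence give
$$\Pr[②]\le2^a(2/L)^{a/4}\le L^{-a/8}\le L^{-8w}.$$
In ③ we have $\langle u,v\rangle\le1/e$, because $\|x-z\|\ge L^i$. Also $\beta_i(x)\le aK/64$ and $2^a\le L^{aK/64}$. Thus
$$\Pr[③]\le L^{\beta_i(x)}\,2^aN^{-a/16}\le L^{-aK/32}\le L^{-8w}.$$
Summing over scales and using $H\le sL^{3w}$ from Eq.(4), we obtain
$$\Pr[x\text{ is bad}]=\mathcal O(HL^{-31ws}+KL^{-8w})=\mathcal O(s/H).$$
Let $Y$ be the set of points that are not bad. By Markov's inequality, (iii) holds with probability at least $3/4$.

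**Bounding the contraction.** Let $x\in Y$ own the pair $\{x,y\}$ at scale $i$.

Suppose first that the scale is not crowded. Since ① does not occur, Eqs.(4), (6) and (7) give
$$\|G(x-y)\|\ge\sqrt s\,L^{i-1}-\mathcal O(\sqrt H)L^{i-w-2}\ge\sqrt s\,L^{i-1}\Big(1-\mathcal O\Big(\frac{\sqrt{\ln L}}L\Big)\Big).$$
Hence $\|f(x)-f(y)\|^2\ge sL^{2i-2}/4\ge HL^{2i-2}/(4T^2)$.

Suppose now that the scale is crowded, and let $a=a_i(x)$. Let $\Delta_b$ be the largest absolute change of any score in block $(i,b)$ between $\phi_i(\bar y)$ and $\phi_i(y)$. If $y=\bar y$, then $\Delta_b=0$. Otherwise, bounding a maximum by a sum gives
$$\mathbb E\exp\big(\Delta_b^2/(4\|\phi_i(y)-\phi_i(\bar y)\|^2)\big)\le\sqrt2N.$$
The tail bound, together with Eqs.(3), (4) and (7), yields
$$\sum_{b\le a}\Delta_b^2=\mathcal O(aT^2+H)\,L^{-2w-4}=\mathcal O(aT^2/L^4).$$
So fewer than $a/4$ blocks have $\Delta_b\ge T/20$.

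Discard these blocks, those counted in ②, and those counted in ③ for $z=\bar y$. At least $a/4$ blocks $b\le a$ remain. In each of them, the winner at $\phi_i(x)$ trails by at least $T/10$ at $\phi_i(\bar y)$, so it still trails at $\phi_i(y)$. Its coordinate is therefore zero in $f(y)$. Since $\chi_{i,b}(x)=1$, the same coordinate is at least $L^{i-1}/T$ in $f(x)$. By Eq.(4),
$$\|f(x)-f(y)\|^2\ge\frac{aL^{2i-2}}{4T^2}\ge\frac{HL^{2i-2}}{4KT^4}.$$

This last bound holds in both cases. Substituting $T^4=K^2\ln^2L$ and $L^i>\|x-y\|/L$ proves (iv). $\square$

The points outside $Y$ are rare enough to be given dense rows. The next lemma uses the construction of [12, Theorem 1.2].

**Lemma 3.** *Let $f$ be $\lambda$-Lipschitz on $P$, with $\lambda\ge1$, and non-contracting on $Y\subseteq P$. Then $P$ has a $34\lambda^2$-embedding whose sparsity exceeds that of $f$ by at most $\mathcal O(\log k)\,\mu(P\setminus Y)$.*

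*Proof.* The inverse of $f|_Y$ is 1-Lipschitz. Let $\pi$ be a 1-Lipschitz extension of it to the whole target space, with $\pi=0$ if $Y$ is empty. The map $r(x)=x-\pi(f(x))$ vanishes on $Y$, is $(1+\lambda)$-Lipschitz, and satisfies
$$\|x-y\|\le\|f(x)-f(y)\|+\|r(x)-r(y)\|.$$
By [5], some linear map $R$ into $\mathcal O(\log k)$ dimensions satisfies $\|v\|\le\|Rv\|\le2\|v\|$ for all differences $v$ of points of $r(P)$. The map $x\mapsto\sqrt2\,(f(x),Rr(x))$ is then non-contracting. Its squared expansion is at most $2\lambda^2+8(1+\lambda)^2\le34\lambda^2$, and its new coordinates vanish on $Y$. $\square$

*Proof of the upper bounds in Theorems 1 and 2.* By [4, Theorem 1.3], every $X$ has a 2-approximation embedded matrix with $\mathcal O(\log k)$ columns. We may therefore assume that $\gamma$ exceeds a large constant, which for Theorem 1 depends on $\eta$.

For Theorem 1, choose $w$ with $2w/(6w+11)\ge1/3-\eta$, and put $L=\lfloor\gamma^{1/(6w+11)}\rfloor$. Rescale the map of Theorem 3 and apply Lemma 3. The result is a $34K^3L^{10}$-embedding of sparsity $\mathcal O(s)$. Since $340K^3L^{10}\le L^{6w+11}\le\gamma$, Lemma 1(i) gives $\mathrm{sp}(k,\gamma)=\mathcal O(h/K+\sqrt h)$. Here $h=\mathcal O(\log k/\log\gamma)$ and $K=\Omega(\gamma^{1/3-\eta})$, as required.

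For Theorem 2, apply a standard Gaussian matrix with $m=\lceil12\ln k/\ln\gamma\rceil$ rows to the optimal centers. By the small-ball and tail bounds, with positive probability every squared distance is multiplied by a factor between $m\gamma^{-2/3}$ and $\mathcal O(\ln k)$. The ratio of these factors is $\mathcal O(\gamma^{2/3}\ln\gamma)\le\gamma/10$. The construction in Lemma 1(i) adds no columns. $\square$

## 4 Lower Bounds

### 4.1 Extension of Sparse Maps

Two of our lower bounds pass from a finite net to a continuous space. Kirszbraun's theorem alone may destroy sparsity, so we need the following version.

**Lemma 4.** *Let $S\ge1$ be an integer, and let $f$ be a $\lambda$-Lipschitz map from a subset of $\mathbb R^t$ to $\mathbb R^{\tilde d}$ whose values have at most $S$ non-zeros. Then $f$ has a $3\lambda$-Lipschitz extension to $\mathbb R^t$ whose values have at most $2S$ non-zeros.*

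*Proof.* For $z\in\mathbb R^{\tilde d}$, let $\theta(z)$ be $1/\sqrt S$ times the distance from $z$ to the set of $S$-sparse vectors. Define $Q_\theta(z)_j=\mathrm{sign}(z_j)(|z_j|-\theta)_+$ and $Q(z)=Q_{\theta(z)}(z)$. The map $Q$ fixes every $S$-sparse vector. The entries of $z$ outside its $S$ largest have squared norm $S\theta(z)^2$, so at most $S$ of them exceed $\theta(z)$ in absolute value. Hence $nnz(Q(z))\le2S$.

If $\theta(z)\le\theta(v)$, then
$$\|Q(z)-Q(v)\|\le\|Q_{\theta(z)}(z)-Q_{\theta(v)}(z)\|+\|z-v\|\le\sqrt{2S}\,\big(\theta(v)-\theta(z)\big)+\|z-v\|\le3\|z-v\|.$$
Composing a Kirszbraun extension of $f$ with $Q$ proves the lemma. $\square$

### 4.2 Hard Data Sets

By Lemma 1(ii), it suffices to find weighted sets of at most $k$ points whose $\gamma$-embeddings $f$ cannot be sparse. Two distinct points cannot both map to zero, so a lower bound of $\Omega(1)$ always holds. This covers the cases in which the integer parameters below are small.

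**A tree.** This set gives the second term of Theorem 1. Put
$$S=\Big\lfloor\sqrt{\ln k/\ln(27\sqrt\gamma)}\Big\rfloor,\qquad B=\lceil2(9\sqrt\gamma)^S\rceil,\qquad\theta=1/(8\sqrt{\gamma S}).$$
For each word $\omega\in\{1,\dots,B\}^S$, let $x_\omega=\sum_{i=1}^S\theta^ie_{(\omega_1,\dots,\omega_i)}$, where the vectors $e$ are orthonormal. There are $B^S\le k$ points, and we weight them uniformly. Words that first differ in position $i$ are at distance between $\theta^i$ and $2\theta^i$.

Let $R_i=2\sqrt\gamma\,\theta^i$. Call $\omega$ *$i$-thin* if $f(x_\omega)$ has at most $S$ non-zeros and none has absolute value in $(R_{i+1},R_i]$.

Consider a family of $i$-thin words with a common prefix of length $i-1$ and distinct $i$-th letters. Their images are within $R_i$ of one another. Let $J$ be the support of one of these images, so $|J|\le S$. In each image, every entry outside $J$ is at most $R_i$ in absolute value, and hence at most $R_{i+1}$. The part outside $J$ thus has norm at most $\sqrt SR_{i+1}=\theta^i/4$. The restrictions to $J$ are therefore $\theta^i/2$-separated and lie in a ball of radius $R_i$. By volume, there are at most $(1+8\sqrt\gamma)^S\le B/2$ of them.

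So for each $i$, at most half of all words are $i$-thin. The intervals $(R_{i+1},R_i]$ are disjoint, so $nnz(f(x_\omega))$ is at least the number of $i\le S$ for which $\omega$ is not $i$-thin. The sparsity is therefore at least $S/2$, which gives the bound $\Omega(\sqrt{\log k/\log\gamma})$.

**A Gaussian cloud.** This set gives the first term of Theorem 1. Put
$$\delta=1/(100\sqrt\gamma),\qquad t=\lfloor\ln k/\ln(401\sqrt\gamma)\rfloor,\qquad\nu=\mathcal N(0,I_t/t).$$
Let $P$ be a $\delta$-net of the ball of radius 2 in $\mathbb R^t$, with at most $(1+4/\delta)^t\le k$ points. Let $p(z)$ be the net point nearest to $z$, and let $\mu$ be the law of $p(z)$ for $z\sim\nu$.

Suppose $f$ has sparsity $\sigma$, and put $S=\lfloor8\sigma\rfloor+1$. The set $Y=\{x\in P:nnz(f(x))\le S\}$ has measure at least $7/8$. Extend $f|_Y$ to $F$ by Lemma 4. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence, almost everywhere,
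$$\sum_j\|\nabla F_j\|^2\le2S\cdot9\gamma.\tag{9}$$

Let $q_j=\nu(F_j\ne0)$, so $\sum_jq_j\le2S$. We ignore coordinates with $q_j=0$. Then
$$\ln(1/q_j)\,\mathbb EF_j^2\le\mathbb E\Big[F_j^2\ln\frac{F_j^2}{\mathbb EF_j^2}\Big]\le\frac2t\,\mathbb E\|\nabla F_j\|^2.\tag{10}$$
The first inequality is Jensen's, and the second is the Gaussian logarithmic Sobolev inequality [18]. Put $\ell=1+2\cdot10^5S\gamma/t$ and $J=\{j:q_j\ge e^{-\ell}\}$. Then $|J|\le2Se^\ell$, and Eqs.(9) and (10) give
$$\mathbb E\|F_{J^c}\|^2\le\frac{36S\gamma}{t\ell}\le\frac1{3200}.$$

Call $z$ *typical* if $\|z\|\le2$, $p(z)\in Y$ and $\|F_{J^c}(z)\|\le1/20$. Typical points have measure at least $1-\frac14-\frac18-\frac18=\frac12$. For typical $z$ and $v$, passing through $p(z)$ and $p(v)$ shows that
$$\|z-v\|\le\|F(z)-F(v)\|+2\delta+6\sqrt\gamma\,\delta\le\|F_J(z)-F_J(v)\|+0.18.\tag{11}$$

The number of possible supports of $F_J(z)$ is at most
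$$\sum_{i\le2S}\binom{|J|}i\le e^{2S\ell}(1+e^{-\ell})^{|J|}\le e^{2S(\ell+1)}.$$
For each support, the typical values of $F_J$ form a set of diameter at most $12\sqrt\gamma$ in at most $2S$ dimensions. This set is covered by $(481\sqrt\gamma)^{2S}$ balls of radius $1/20$. By Eq.(11), the typical points mapped into one such ball form a set of diameter less than $0.3$. By the small-ball bound, this set has measure at most $2^{-t}$. Consequently,
$$2^{t-1}\le\big(481\,e^{\ell+1}\sqrt\gamma\big)^{2S},\qquad\text{so}\qquad t=\mathcal O(S\log\gamma+S^2\gamma/t).$$
Thus $8\sigma+1\ge S=\Omega(t/\sqrt\gamma)$. Together with the tree, this proves the lower bound of Theorem 1.

For the last statement of Theorem 1, take $\eta=1/30$. If $\gamma\ge\log^2k$, then $\log k\cdot\log\gamma=\mathcal O(\gamma^{0.6})$, so the square-root term dominates the upper bound. $\square$

**A sphere.** This set gives the lower bound of Theorem 2. Let $S$ be the largest integer with $(11\sqrt\gamma)^{4S+1}\le k$, and assume $S\ge1$. Put $\delta=1/(5\sqrt\gamma)$, and let $P$ be a $\delta$-net of the unit sphere in $\mathbb R^{4S+1}$ with at most $k$ points.

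Suppose that every $f(x)$ has at most $S$ non-zeros, and extend $f$ to $F$ by Lemma 4. Let $W$ be a Vandermonde matrix with $4S$ rows and $\tilde d$ distinct nodes. Any $4S$ or fewer of its columns are independent, so $W$ is injective on vectors with at most $2S$ non-zeros.

The Borsuk–Ulam theorem states that a continuous map from this sphere to $\mathbb R^{4S}$ agrees on some antipodal pair. Applied to $WF$, it gives a unit vector $u$ with $F(u)=F(-u)$. Let $x,y\in P$ be within $\delta$ of $u$ and $-u$. Then
$$1.6\le2-2\delta\le\|f(x)-f(y)\|\le6\sqrt\gamma\,\delta=1.2,$$
a contradiction. Some image therefore has more than $S$ non-zeros, and Lemma 1(ii) completes the proof. $\square$

**Remark.** Linear maps cannot achieve the saving in Theorem 1. Take $k$ points in $d=\mathcal O(\log k)$ dimensions, with all distances in $[1,3]$ and any $d$ of them linearly independent. By volume, a $\gamma$-embedding needs $\Omega(\log k/\log\gamma)$ coordinates that are not identically zero. If the map is linear, each of these vanishes on fewer than $d$ points.

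## 5 Conclusion

Embedded matrices for $k$-means clustering are usually measured by their width. We have measured them by their number of non-zeros, the quantity that [1] apply to the input. Bounding the densest row gains only a constant factor over bounding the width. The average row, however, can be much sparser. For $\log^2k\le\gamma\le k$, exactly $\Theta(\sqrt{\log k/\log\gamma})$ non-zeros per row are needed, against $\Theta(\log k/\log\gamma)$ dimensions.

Two questions remain open. For smaller $\gamma$, the coefficient of $\log k$ decays as a power of $\gamma$, but we have only placed the exponent between $1/3$ and $1/2$. In addition, our results concern the size of the representation. The construction starts from optimal centers, and we make no claim that it runs in input-sparsity time.
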